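# Uniform Duality for Semi-Definite and Semi-Infinite Programming without the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Yang and Teo showed that a consistent semi-definite and semi-infinite program (SDSIP) yields uniform duality exactly when a certain cone is closed, and that a Slater condition and a compactness condition together suffice. We replace these two conditions by ones that are necessary and sufficient for every consistent system. We also determine the least number of redundant linear inequalities that restore uniform duality to such a system. For piecewise analytic data in one parameter, this number is finite and the criterion involves only finitely many Taylor coefficients. For piecewise polynomial data in one parameter with rational coefficients, we construct in polynomial time a single linear matrix inequality that is feasible if and only if uniform duality holds. For polynomial data in two parameters, deciding uniform duality is coNP-hard, and finitely many added inequalities need not restore it.

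**Keywords:** Uniform duality, semi-definite program, semi-infinite program, closed cone, computational complexity.

## 1 Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$, with the inner product $A\bullet X=\operatorname{tr}AX$. The notation $X\succeq0$ means that $X$ is positive semidefinite. This paper concerns the problem (SDSIP),

$$\inf\ C\bullet X\quad\text{s.t.}\quad A(t)\bullet X\ge b(t)\ \ (t\in B),\qquad X\succeq0, \tag{1}$$

and its Lagrangian dual (DSDSIP),

$$\sup\ \sum_{t\in B}y(t)b(t)\quad\text{s.t.}\quad \sum_{t\in B}y(t)A(t)+Z=C,\qquad Z\succeq0. \tag{2}$$

Here $y$ ranges over the nonnegative functions on $B$ with finite support. Unless stated otherwise, $B$ is any nonempty set and the data are arbitrary. A consistent system yields *uniform duality* if, for every $C$ for which the value of (1) is finite, (2) attains that value.

**Example 1.1** For finite $B$, problem (1) is a semi-definite program (SDP). Consistent systems with uniform duality are then called *well behaved* [12].

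**Example 1.2** For a real number $\lambda$, consider $X\succeq 0$ in $S^2$ subject to

$$\begin{pmatrix}1-t^2&t\\ t&-1\end{pmatrix}\bullet X\ \ge\ (1-t^2)(\lambda t-t^2),\qquad t\in[-1,1].$$

The constraints at $t=\pm1$ are active at every feasible point, so the Slater condition fails for all $\lambda$. We shall see that uniform duality holds exactly when $|\lambda|<2$.

Duffin, Jeroslow and Karlovitz [3] characterized uniform duality for semi-infinite linear programs. The idea of splitting the constraint cone into a subspace and a compactly generated part goes back to them. For (SDSIP), Li, Yang and Teo [9] related uniform duality to the closedness of a cone, and derived closedness from a Slater condition and generalized canonical closedness. Zhang [17] later deduced their results from the linear semi-infinite theory. These closedness theorems do not provide a finite test.

Sharper results are known for other classes. Pataki [12, 13] characterized well behaved SDP systems by a strict complementarity condition and a tangent space condition at a slack matrix of maximum rank. He placed the property in NP $\cap$ coNP in the real number model, and noted that it can be checked by solving a sequence of SDPs. Jiang and Sturmfels [5] studied the algebraic geometry of his criterion. Liu and Pataki [10] characterized the closedness of linear images of general closed convex cones through facial reduction. Kostyukova, Tchemisova and Dudina [7] gave a finite criterion for uniform duality of copositive systems.

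We prove the following results.

1. For every consistent system, three conditions at one feasible point are necessary and sufficient for uniform duality (Theorem 4.1). They contain the sufficient condition of [9]. For piecewise analytic data in one parameter, the third condition concerns only finitely many Taylor coefficients.
2. For every consistent system, we determine exactly how many valid linear inequalities must be appended to obtain uniform duality (Theorem 3.2). The number is finite for piecewise analytic or semialgebraic data in one parameter. It can be infinite for $C^\infty$ data on an interval and for polynomial data on a square.
3. For piecewise polynomial data in one parameter with rational coefficients, uniform duality is equivalent to the feasibility of one linear matrix inequality (LMI), computable in polynomial time (Theorem 5.1). The construction needs no feasible point, no maximum rank matrix and no active index. We know of no earlier reduction of this kind, even for finite $B$.
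4. For polynomial data on $[0,1]^2$, deciding uniform duality is coNP-hard (Theorem 6.1).

Several ingredients come from earlier work. The first two conditions of Theorem 4.1 are the counterparts of Pataki's. Derivatives at the zeros of a slack function were used in [1, 4], and the orders of these zeros correspond to the immobility orders of [8]. Regularization by linear constraints was studied in [16]. Theorem 5.1 uses Ramana's exact dual [14], and Theorem 6.1 adapts an idea of Pardalos and Vavasis [11].

Section 2 gives the definitions. Section 3 describes the closure of the constraint cone through the homogeneous system, and Section 4 applies this to (1). Sections 5 and 6 treat polynomial data in one and two parameters.

## 2 Uniform Duality for (SDSIP)

Let $E=S^n\times\mathbb R$, regarded as a space of block diagonal matrices in $S^{n+1}$. Its positive semidefinite elements form a self-dual cone $\tilde K$. We write $\operatorname{cone}V$ for the set of finite nonnegative combinations of elements of $V$, with $\operatorname{cone}\emptyset=\{0\}$. The symbols $V^*$, $\operatorname{cl}V$ and $\operatorname{ri}V$ denote the dual cone, the closure and the relative interior. Standard facts of convex analysis can be found in [15].

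Put $e=(0,1)$ and $a(t)=(A(t),-b(t))$, and define

$$D=\operatorname{cone}\{a(t):t\in B\}+\tilde K,\qquad P=D^*,\qquad L=P^\perp .$$

Then $\operatorname{cl}D=P^*\supseteq L$. The feasible set of (1) is $F=\{X:(X,1)\in P\}$. Moreover, $(C,-d)\in D$ if and only if (2) has a feasible solution of value at least $d$.

**Definition 2.1** ([9]) The system *yields duality for* $C$ in each of the following cases:

- one of (1) and (2) is unbounded and the other is inconsistent;
- both are inconsistent;
- both are consistent, their values agree, and (2) attains its value.

It *yields uniform duality* if it yields duality for every $C\in S^n$.

Part (a) of the next lemma is the closedness theorem of [3, 9].

**Lemma 2.1** *(a) Let $F\neq\emptyset$. Then $(C,-d)\in\operatorname{cl}D$ if and only if $C\bullet X\ge d$ on $F$. Uniform duality holds if and only if $D$ is closed.*

*(b) In general, uniform duality holds if and only if $D$ is closed or $-e\in D$.*

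*Proof.* (a) Take $X_0\in F$. For $x\in P$ and $\varepsilon>0$, the point $x+\varepsilon(X_0,1)$ lies in $\operatorname{cone}(F\times\{1\})$. Hence

$$P=\operatorname{cl}\operatorname{cone}(F\times\{1\}), \tag{3}$$

which gives the first assertion. If (1) is unbounded, then (2) is inconsistent by weak duality. If (1) has finite value $d_C$, then duality for $C$ means $(C,-d_C)\in D$. The elements of $\operatorname{cl}D$ are exactly the vectors $(C,-d_C)+ke$ with $d_C$ finite and $k\ge0$. Since $e\in D$, the second assertion follows.

(b) If $F\ne\emptyset$, then $-e\notin D$ and (a) applies. Let $F=\emptyset$. Then $-e\in P^*$, so closedness of $D$ implies $-e\in D$. If $-e\in D$, every consistent dual is unbounded, and uniform duality holds. Conversely, the dual for $C=0$ is consistent. Under uniform duality it is therefore unbounded, which gives $-e\in D$. $\square$

**Remark 2.1** Theorem 4.1 of [9] does not assume consistency, but its "only if" part needs it. The system $-X_{22}\ge0$, $0\bullet X\ge1$, $X\succeq 0$ in $S^2$ has $-e\in D$, so it yields uniform duality. Yet $(E_{12}+E_{21},0)\in\operatorname{cl}D\setminus D$, where the $E_{ij}$ are the matrix units. Indeed, a matrix with entries $H_{11}=0$ and $H_{12}=1$ cannot be made positive semidefinite by raising $H_{22}$, while any $H_{11}>0$ allows this.

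**Definition 2.2** The *defect* $\delta$ of the system is the least cardinality of a finite set $V\subseteq\operatorname{cl}D$ with $D+\operatorname{cone}V=\operatorname{cl}D$. If there is no such set, then $\delta=\infty$.

For a consistent system, Lemma 2.1 shows that $\delta$ is the least number of linear inequalities, valid on $F$, whose addition produces uniform duality.

**Definition 2.3** The data are *piecewise analytic* if $B$ is a finite union of disjoint compact intervals of $\mathbb R$, called *pieces*, and on each piece $a$ agrees with a map that is real analytic near that piece. They are *piecewise polynomial* if these maps are polynomials. A piece may be a single point, so finite systems are included.

## 3 Homogeneous System

The cone $P$ is the solution set of the homogeneous system

$$a(t)\bullet x\ge0\ \ (t\in B),\qquad x\in\tilde K .$$

In this section $F$ may be empty. Given $x^\circ\in P$, define

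$$s(t)=a(t)\bullet x^\circ,\qquad T=\{t\in B:s(t)=0\},\qquad E_0=\{h\in E:x^\circ hx^\circ=0\},$$

$$M=D\cap(x^\circ)^\perp=\operatorname{cone}\{a(t):t\in T\}+\{z\in\tilde K:z\bullet x^\circ=0\}.$$

For a subspace $H$ of $E$, let $\pi_H$ be the orthogonal projection onto $H^\perp$, and put

$$U_H=\{\pi_Ha(t)/s(t):t\in B\setminus T\}.$$

**Lemma 3.1** *Let $H$ be a subspace with $E_0\cup a(T)\subseteq H\subseteq(x^\circ)^\perp$, and suppose that $U_H$ is bounded. Then $D+H+\operatorname{cone}(\operatorname{cl}U_H)$ is closed.*

*Proof.* Let $\Pi\in E$ be the orthogonal projector onto the range of $x^\circ$. The set

$$K_1=\{z\in\tilde K:z=\Pi z\Pi,\ z\bullet x^\circ=1\}$$

is compact, because $x^\circ$ is positive definite on its range. For $z\in\tilde K$ we have $\Pi z\Pi\in\operatorname{cone}K_1$ and $z-\Pi z\Pi\in E_0$. The set in the lemma therefore equals $H+\operatorname{cone}G_H$, where

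$$G_H=\operatorname{conv}(\operatorname{cl}U_H\cup\pi_HK_1).$$

The set $G_H$ is compact and convex. Since $x^\circ\in H^\perp$, each $g\in G_H$ has $g\bullet x^\circ=1$. Thus $\operatorname{cone}G_H$ is a closed subset of $H^\perp$, and its sum with $H$ is closed. $\square$

When $x^\circ\in\operatorname{ri}P$, we also use the sets

$$G=\{v\in\operatorname{cl}D\cap L^\perp:v\bullet x^\circ=1\},\qquad \Gamma=\operatorname{cl}U_L\setminus U_L .$$

**Lemma 3.2** *Let $x^\circ\in\operatorname{ri}P$.*

*(a) We have $\operatorname{cl}D\cap(x^\circ)^\perp=L$. The set $G$ is compact, and $\operatorname{cl}D=L+\operatorname{cone}G$.*

*(b) We have $E_0\cup a(T)\subseteq L$ and $U_L\subseteq G$, and*

$$\operatorname{cl}D=D+L+\operatorname{cone}\Gamma. \tag{4}$$

*Proof.* Since $L^\perp=\operatorname{span}P$, there is $\varepsilon>0$ such that $x^\circ+x\in P$ whenever $x\in L^\perp$ and $\|x\|\le\varepsilon$. Pairing these points with $v\in P^*$ gives

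$$\varepsilon\|\pi_Lv\|\le v\bullet x^\circ\qquad(v\in\operatorname{cl}D).$$

Also $L\subseteq\operatorname{cl}D\cap(x^\circ)^\perp$, so $\pi_L$ maps $\operatorname{cl}D$ into itself and preserves the product with $x^\circ$. This proves (a), as well as $a(T)\subseteq L$ and $U_L\subseteq G$.

For $x\in P$ we have $x^\circ\succeq\eta x\succeq0$ for some $\eta>0$. Hence $x=\Pi x\Pi$, with $\Pi$ as in the preceding proof. Every $h\in E_0$ satisfies $\Pi h\Pi=0$, so $h\bullet x=0$. Thus $E_0\subseteq L$.

By Lemma 3.1, the set $D+L+\operatorname{cone}(\operatorname{cl}U_L)$ is closed. It lies between $D$ and $\operatorname{cl}D$, so it equals $\operatorname{cl}D$. Since $U_L\subseteq D+L$, we obtain (4). $\square$

Consider the following conditions on $x^\circ\in P$.

- **(C1)** $M$ is a linear subspace.
- **(C2)** $E_0\subseteq M$.
- **(C3)** $U_M$ is bounded and $\operatorname{cl}U_M\subseteq D$.

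**Theorem 3.1** *The following statements are equivalent.*

*(i) $D$ is closed.*

*(ii) Some $x^\circ\in P$ satisfies (C1)–(C3).*

*(iii) Every $x^\circ\in\operatorname{ri}P$ satisfies (C1)–(C3).*

*Proof.* If $D$ is closed and $x^\circ\in\operatorname{ri}P$, then Lemma 3.2 gives $M=L$ and all three conditions. Next, (iii) implies (ii) because $\operatorname{ri}P\ne\emptyset$. Finally, assume (ii). Lemma 3.1 applies with $H=M$, and the closed set that it provides is $D$. $\square$

The next theorem measures how far $D$ is from being closed.

**Theorem 3.2** *Let $x^\circ\in\operatorname{ri}P$, and let $\Gamma_0$ be the set of extreme points of $G$ that do not lie in $D+L$. Then $\Gamma_0\subseteq\Gamma$ and*

$$\delta=\delta_0+|\Gamma_0|,\qquad \delta_0=\begin{cases}0,&M=L,\\ 1+\dim L-\dim\operatorname{span}M,&M\ne L.\end{cases}$$

*Here $|\Gamma_0|=\infty$ if $\Gamma_0$ is infinite.*

*Proof.* Let $V\subseteq\operatorname{cl}D$ and $g\in\Gamma_0$. We claim that

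$$g\in D+L+\operatorname{cone}V\iff g\text{ is a positive multiple of }\pi_Lv\text{ for some }v\in V. \tag{5}$$

The implication from right to left is clear. For the converse, apply $\pi_L$ to obtain $g=\pi_Lu+\sum_i\lambda_i\pi_Lv_i$ with $u\in D$, $v_i\in V$ and $\lambda_i>0$. All terms lie in $\operatorname{cone}G$. Since $g$ is extreme, each nonzero term is a positive multiple of $g$. The term $\pi_Lu$ is zero, because $g\notin D+L$. This proves (5). Taking $V=\Gamma\subseteq G$ and using (4), we get $\Gamma_0\subseteq\Gamma$.

The compact convex set $G$ is the convex hull of its extreme points. By Lemma 3.2(a), the equality $D+\operatorname{cone}V=\operatorname{cl}D$ is therefore equivalent to the two inclusions

$$L\subseteq D+\operatorname{cone}V,\qquad \Gamma_0\subseteq D+L+\operatorname{cone}V .$$

By (5), the second inclusion depends only on $V\setminus L$, and the least number of vectors that achieve it is $|\Gamma_0|$.

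A sum of elements of $\operatorname{cl}D$ lies in $L$ only if each term does, as pairing with $x^\circ$ shows. The first inclusion thus says that $M+\operatorname{cone}(V\cap L)=L$. It remains to show that the least number of vectors that achieve this is $\delta_0$.

Assume $M\ne L$, and put $c=\dim L-\dim\operatorname{span}M$. At least $c+1$ vectors are needed. This is clear for $c=0$. For $c>0$, their images must positively span the $c$-dimensional space $L/\operatorname{span}M$.

Conversely, choose $u\in\operatorname{ri}M$ and a basis $w_1,\dots,w_c$ of a complement of $\operatorname{span}M$ in $L$. Put $w_0=-u-\sum_{i\ge1}w_i$. The cone $M+\operatorname{cone}\{w_0,\dots,w_c\}$ contains $-u$, so it contains $M-\mathbb R_+u=\operatorname{span}M$. It also contains every $\pm w_i$. Hence it equals $L$. $\square$

**Corollary 3.1** *If $B\subseteq\mathbb R$ and $a$ is semialgebraic, not necessarily continuous, then $\delta<\infty$.*

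*Proof.* The set $U_L$ is semialgebraic of dimension at most one. Every nonempty semialgebraic set $U$ satisfies $\dim(\operatorname{cl}U\setminus U)<\dim U$ [2, Section 2.8]. So $\Gamma$ is finite, and Theorem 3.2 applies. $\square$

For piecewise analytic data the limit points can be written down. Let $T_0$ be the set of zeros of $s$ in those pieces on which $s$ does not vanish identically. This set is finite. For $\tau\in T_0$, let $q(\tau)$ be the order of the zero, and put

$$v(\tau)=\frac{a^{(q(\tau))}(\tau)}{s^{(q(\tau))}(\tau)} .$$

Note that $v(\tau)\bullet x^\circ=1$.

**Lemma 3.3** *Let the data be piecewise analytic, let $x^\circ\in P$, and let $H$ be a subspace of $E$. Then $U_H$ is bounded if and only if $a^{(i)}(\tau)\in H$ for all $\tau\in T_0$ and $0\le i<q(\tau)$. In that case*

$$\operatorname{cl}U_H=U_H\cup\{\pi_Hv(\tau):\tau\in T_0\}.$$

*Proof.* Pieces on which $s$ vanishes identically contribute nothing to $U_H$. On any other piece, Taylor's formula shows that $\pi_Ha(t)/s(t)$ is bounded near $\tau\in T_0$ exactly when $\pi_Ha$ vanishes there to order at least $q(\tau)$. If this holds at every zero, the quotient extends continuously to the piece, with value $\pi_Hv(\tau)$ at $\tau$. The image of the extension is compact, and the points with $s(t)\neq0$ are dense in the piece. $\square$

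Combining Lemma 3.2 with Lemma 3.3 for $H=L$ gives the following.

**Corollary 3.2** *Let the data be piecewise analytic and let $x^\circ\in\operatorname{ri}P$. Then $a^{(i)}(\tau)\in L$ for $\tau\in T_0$ and $i<q(\tau)$. Moreover, $|\Gamma|\le|T_0|$ and*

$$\operatorname{cl}D=D+L+\operatorname{cone}\{v(\tau):\tau\in T_0\}. \tag{6}$$

## 4 Nonhomogeneous System

We return to (1) and assume $F\ne\emptyset$. For $X^\circ\in F$ we use the notation of Section 3 with $x^\circ=(X^\circ,1)$. Thus $s(t)=A(t)\bullet X^\circ-b(t)$ is the slack, $T$ is the active set, and $E_0=\{(H,0):X^\circ HX^\circ=0\}$.

**Theorem 4.1** *A consistent (SDSIP) yields uniform duality if and only if (C1)–(C3) hold at some $X^\circ\in F$. In that case they hold at every $X^\circ\in\operatorname{ri}F$. For piecewise analytic data, both statements remain true when (C3) is replaced by*

**(C4)** *for each of the finitely many $\tau\in T_0$, we have $a^{(i)}(\tau)\in M$ for $i<q(\tau)$, and $v(\tau)\in D$.*

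*Proof.* By (3), $X^\circ\in\operatorname{ri}F$ implies $(X^\circ,1)\in\operatorname{ri}P$. The first two statements follow from Lemma 2.1 and Theorem 3.1.

Under (C1), $M$ is a subspace contained in $D$. Hence $U_M\subseteq D$, and $\pi_Mv(\tau)\in D$ is equivalent to $v(\tau)\in D$. Lemma 3.3 now shows that (C3) and (C4) are equivalent. $\square$

**Corollary 4.1** *Let the system be consistent and piecewise analytic, and let $X^\circ\in\operatorname{ri}F$. Let $V$ consist of a basis of $L$, the negative of its sum, and the vectors $v(\tau)$ for $\tau\in T_0$. Then*

$$\delta\le|V|\le 1+(\dim S^n-\dim F)+|T_0|.$$

*Appending the inequalities $C\bullet X\ge d$ for $(C,-d)\in V$ leaves $F$ unchanged and produces uniform duality. The original system yields uniform duality if and only if it yields duality for these finitely many $C$.*

*Proof.* By (3), $\dim L=\dim S^n-\dim F$. By (6), $D+\operatorname{cone}V=\operatorname{cl}D$. Lemma 2.1 gives the first two assertions. For $(C,-d)\in V$, the value of (1) is finite and at least $d$, so duality for $C$ implies $(C,-d)\in D$. If this holds throughout $V$, then $D$ is closed. The converse is immediate. $\square$

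**Remark 4.1** Theorem 5.1 of [9] assumes that $\{k(t)a(t):t\in B\}$ is compact for suitable $k(t)>0$, and that some $X_0\succeq0$ satisfies all the inequalities strictly. Then $X^\circ=X_0+\varepsilon I$ also satisfies them strictly for small $\varepsilon>0$. At this point $T=\emptyset$, $M=E_0=\{0\}$, and $U_M$ is a compact subset of $D$. So that theorem is a special case of Theorem 4.1.

For finite $B$, condition (C3) follows from (C1). What remains is Pataki's criterion [12] in the format (1).

The next examples show how the conditions are checked, and that the hypotheses for a finite defect cannot simply be dropped.

**Example 1.2 (continued)** Put $\beta(t)=\lambda t-t^2$. The feasible matrices are $\operatorname{diag}(\xi,0)$ with $\xi\ge\max_{[-1,1]}\beta$. Take $X^\circ$ with $\xi$ larger than this maximum. Then $s(t)=(1-t^2)(\xi-\beta(t))$ has simple zeros at $\pm1$, and

$$M=E_0=\{(H,0):H_{11}=0\}.$$

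So (C1) and (C2) hold. Modulo $M$, the vector $v(\pm1)$ is a positive multiple of $(E_{11},-\beta(\pm1))$. Since $\beta(0)=0$, it lies in $D$ exactly when $\beta(\pm1)\le\beta(t)$ for some $|t|<1$. Thus (C4) says that $\beta$ attains its maximum over $[-1,1]$ at an interior point. This means $|\lambda|<2$.

**Example 4.1** Example 3.1 of [9] has $A(t)=\operatorname{diag}(-\sin t,\cos t)$ and $b(t)=0$ on $[0,\pi/2]$. At $X^\circ=\operatorname{diag}(0,1)\in\operatorname{ri}F$ we find

$$M=\mathbb R(E_{11},0),\qquad L=E_0=\{(H,0):H_{22}=0\},\qquad v(\pi/2)=(E_{22},0)\in D.$$

Hence (C2) fails, and Theorem 3.2 gives $\delta=2$. The inequalities $X_{12}\ge0$ and $-X_{12}\ge0$ restore uniform duality, and no single valid inequality does.

**Example 4.2** Let $g\ge0$ be continuous on $B=[0,1]$, with a zero set that has empty interior. Put

$$\gamma(t)=(\operatorname{diag}(-2t,1),\,t^2),\qquad a(t)=g(t)\gamma(t).$$

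We show that $\delta$ is the number of zeros of $g$ in $(0,1]$.

Every $\gamma(t)$ lies in $\operatorname{cl}D$. For $\tau\in(0,1]$, the point $x_\tau=(\operatorname{diag}(\tau,\tau^2),1)$ is positive definite, and $\gamma(t)\bullet x_\tau=(t-\tau)^2$. So $x_\tau\in P$, and the midpoint of two distinct such points is interior to $P$. It follows that a nonzero element of $\operatorname{cl}D$ is orthogonal to at most one $x_\tau$.

Suppose that $g(\tau)=0$ and $D+\operatorname{cone}V=\operatorname{cl}D$. No nonzero element of $D$ is orthogonal to $x_\tau$, but $\gamma(\tau)$ is. Hence $V$ contains a nonzero vector orthogonal to $x_\tau$. This gives the lower bound. Conversely, $\gamma(0)\in\tilde K$, so adding $\gamma(\tau)$ for the zeros in $(0,1]$ produces $\operatorname{cone}\gamma([0,1])+\tilde K$. This cone is closed by Remark 4.1.

Polynomials $g$ thus give every finite defect. A $C^\infty$ function with zero set $\{0,1,\frac12,\frac13,\dots\}$ gives $\delta=\infty$. The polynomial system $a(t,\sigma)=\sigma\gamma(t)+\sigma^2e$ on $[0,1]^2$ also has $\delta=\infty$, because the lower bound argument then applies at every $\tau\in(0,1]$.

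## 5 A Semidefinite Test for Polynomial Data

In this section the data are piecewise polynomial. The input consists of the rational endpoints of the pieces and the full lists of rational coefficients. Consistency is not assumed. *Semidefinite feasibility* is the problem of deciding, for rational symmetric matrices $Q_i$, whether $Q_0+\sum_i y_iQ_i\succeq0$ has a real solution.

Condition (C4) refers to a relative interior point, the zeros of its slack and their orders. None of these is part of the input. We shall express the closedness of $D$ without them.

A *representation* of a cone $S$ is a pair of rational linear maps $\varphi,\Lambda$, the second with symmetric matrix values, such that

$$S=\{\varphi(y):\Lambda(y)\succeq0\}.$$

We use two published results.

**(R)** (Ramana [14]) From $\Lambda$ one can compute in polynomial time an LMI $Q_0+Q(c,w)\succeq0$, with $Q$ linear, that is solvable in $w$ exactly when $\inf\{c^Ty:\Lambda(y)\succeq0\}$ is finite. This LMI is the constraint system of the extended Lagrange–Slater dual.

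**(M)** (See [6]) Let $d\ge1$ and $m(t)=(1,t,\dots,t^{2d})$. The cone $\mathcal M=\operatorname{cone}\{m(t):0\le t\le1\}$ consists of the vectors $(\mu_0,\dots,\mu_{2d})$ with

$$(\mu_{i+j})_{i,j=0}^{d}\succeq0,\qquad(\mu_{i+j+1}-\mu_{i+j+2})_{i,j=0}^{d-1}\succeq0 .$$

**Lemma 5.1** *From representations of cones one can compute in polynomial time representations of their products, sums, intersections, spans and dual cones, and of their images and preimages under rational linear maps. From representations of a subspace $S$ and a cone $S'$ one can compute in polynomial time an LMI that is feasible if and only if $S\subseteq S'$.*

*Proof.* Linear equations and finite collections of LMIs can be written as one block diagonal LMI. Together with $\operatorname{span}S=S-S$, this settles every operation except the dual cone.

Let $S_0=\{y:\Lambda(y)\succeq0\}$. The LMI in (R) is solvable exactly for $c\in S_0^*$. We claim that

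$$S_0^*=\{c:\lambda Q_0+Q(c,w)\succeq0\text{ for some }\lambda\ge0\text{ and some }w\}.$$

For one inclusion take $\lambda=1$. For the other, add a solution $Q_0+Q(0,w_0)\succeq0$ for $c=0$ and divide by $1+\lambda$. This gives $c/(1+\lambda)\in S_0^*$. Finally, $\varphi(S_0)^*$ is the preimage of $S_0^*$ under the adjoint of $\varphi$.

For the last assertion, $S\subseteq S'$ holds exactly when the cone $S^\perp+(S\cap S')$ is the whole space. This cone has a representation, since $S^\perp=S^*$. It is the whole space exactly when it contains the coordinate vectors and their negatives. These memberships, each with its own auxiliary variables, form one LMI. $\square$

Parametrize each piece affinely by $[0,1]$, using a constant map for a single point. This does not change the vectors $v(\tau)$. Let $d\ge1$ bound the degrees.

On a piece with $a(t)=\sum_{k=0}^da_kt^k$, the cone generated by the $a(t)$ is the image of $\mathcal M$ under $\mu\mapsto\sum_{k\le d}\mu_ka_k$. By (M) and Lemma 5.1, we can compute a representation

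$$D=\{\varphi(y):y\in\mathbb R^p,\ \Lambda(y)\succeq0\},$$

and then a representation of $L=(\operatorname{span}D^*)^*$.

Fix one piece, and define

$$J=\operatorname{span}\Big\{\mu\in\mathcal M:\sum_{k\le d}\mu_ka_k\in L\Big\}.$$

For $Y=E$ or $Y=\mathbb R^p$, let $J\otimes Y$ be the space of tuples $(w_0,\dots,w_{2d})\in Y^{2d+1}$ whose coordinate sequences all lie in $J$. We write $m(\tau)\otimes u=(u,\tau u,\dots,\tau^{2d}u)$. Put

$$\mathcal V=\Big\{(\varphi(y_0),\dots,\varphi(y_{2d})):(y_k)\in J\otimes\mathbb R^p,\ \ \big(\Lambda(y_{i+j})\big)_{i,j=0}^d\succeq0\Big\}.$$

Let $\mathcal U$ be the subspace of all $(w_k)\in J\otimes E$ for which some linear functional $\ell$ on the polynomials of degree at most $3d$ satisfies

$$\ell(t^ka)\in L,\qquad \ell(t^ka')-w_k\in L\qquad(0\le k\le2d). \tag{7}$$

Here $a'$ is the derivative, and $\ell$ acts coordinatewise. The expressions in (7) are linear in $(\ell,w)$. Lemma 5.1 therefore gives representations of $J$, $\mathcal V$ and $\mathcal U$ from the input alone.

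**Lemma 5.2** *Suppose that $L\subseteq D$, and let $x^\circ\in\operatorname{ri}P$. Then*

$$\mathcal U\subseteq\operatorname{span}(\mathcal U\cap\mathcal V) \tag{8}$$

*holds if and only if $v(\tau)\in D$ for every $\tau\in T_0$ in the given piece.*

*Proof.* By Lemma 3.2(a), a positive combination of vectors $a(t_i)$ lies in $L$ exactly when every $s(t_i)$ is zero. Hence

$$J=\operatorname{span}\{m(\tau):\tau\in[0,1],\ s(\tau)=0\}.$$

Suppose first that $s$ vanishes identically on the piece. Then $J=\mathbb R^{2d+1}$ and all $a_k$ lie in $L$, so $\mathcal U=L^{2d+1}$. Each $u\in L$ equals $\varphi(\eta)$ for some $\eta$ with $\Lambda(\eta)\succeq0$. Taking $y_k=t^k\eta$ shows that $m(t)\otimes u\in\mathcal V$ for $t\in[0,1]$. These vectors span $\mathcal U$, so (8) holds. The piece contains no point of $T_0$, so the lemma is true in this case.

Otherwise, let $\tau_1,\dots,\tau_\nu$ be the zeros of $s$ in $[0,1]$, and put $v_j=v(\tau_j)$. Since $\nu\le d$, the vectors $\zeta_j=(1,\tau_j,\dots,\tau_j^d)^T$ are linearly independent. Every element of $J\otimes Y$ has a unique expression $\sum_jm(\tau_j)\otimes u_j$ with $u_j\in Y$.

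If $(y_k)=\sum_jm(\tau_j)\otimes\eta_j$, the block matrix in the definition of $\mathcal V$ is the sum of Kronecker products $\sum_j(\zeta_j\zeta_j^T)\otimes\Lambda(\eta_j)$. It is congruent to $\operatorname{diag}(\Lambda(\eta_1),\dots,\Lambda(\eta_\nu),0)$. Therefore

$$\mathcal V=\Big\{\sum_jm(\tau_j)\otimes u_j:u_j\in D\Big\}. \tag{9}$$

Next we prove

$$\mathcal U=\Big\{\sum_jm(\tau_j)\otimes u_j:u_j\in L+\mathbb Rv_j\Big\}. \tag{10}$$

Fix $j$, and write $\tau=\tau_j$ and $q=q(\tau)$. The choice $\ell=0$ shows that $m(\tau)\otimes u\in\mathcal U$ for $u\in L$. Now take $\ell(f)=f^{(q-1)}(\tau)/s^{(q)}(\tau)$. By Corollary 3.2, $a^{(i)}(\tau)\in L$ for $i<q$. Leibniz's rule then gives

$$\ell(t^ka)\in L,\qquad\ell(t^ka')\in\tau^kv_j+L .$$

So $m(\tau)\otimes v_j\in\mathcal U$. This proves one inclusion in (10).

For the other, let $\sum_im(\tau_i)\otimes u_i$ satisfy (7) with a functional $\ell$. By linearity, every scalar polynomial $h$ of degree at most $2d$ satisfies

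$$\ell(ha)\in L,\qquad\ell(ha')-\sum_ih(\tau_i)u_i\in L. \tag{11}$$

Take any $x\in L^\perp$ with $v_j\bullet x=0$. The polynomial $f(t)=a(t)\bullet x$ is divisible by $(t-\tau)^{q+1}$. We can therefore write

$$f'=(t-\tau)^q\rho,\qquad s=(t-\tau)^qr,$$

with polynomials $\rho$ and $r$ of degree at most $d$. Here $r(\tau)\ne0$, $r(\tau_i)=0$ for $i\ne j$, and $rf'=\rho s$. Since $x$ and $x^\circ$ lie in $L^\perp$, (11) gives

$$r(\tau)\,(u_j\bullet x)=\ell(rf')=\ell(\rho s)=\ell(\rho a)\bullet x^\circ=0 .$$

Thus $u_j\in(L^\perp\cap v_j^\perp)^\perp=L+\mathbb Rv_j$, and (10) is proved.

Finally, recall that $L\subseteq D$ and $v_j\bullet x^\circ=1$. The set $(L+\mathbb Rv_j)\cap D$ therefore equals $L+\mathbb R_+v_j$ if $v_j\in D$, and equals $L$ otherwise. Since $v_j\notin L$, formulas (9) and (10) show that (8) holds exactly when all $v_j$ lie in $D$. $\square$

**Theorem 5.1** *From piecewise polynomial rational data one can compute in polynomial time a single rational LMI that is feasible if and only if (SDSIP) yields uniform duality. When inconsistent systems are admitted as inputs, deciding uniform duality for such data is polynomial-time many-one equivalent to semidefinite feasibility.*

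*Proof.* By (6), $D$ is closed if and only if $L\subseteq D$ and $v(\tau)\in D$ for all $\tau\in T_0$. By Lemma 5.2, this is equivalent to $L\subseteq D$ together with (8) for every piece.

Each of these conditions is an inclusion of a represented subspace in a represented cone. Lemma 5.1 turns their conjunction into one LMI, say $R_0+R(y)\succeq0$. The construction uses polynomially many operations from that lemma, nested to a depth bounded by an absolute constant. It therefore takes polynomial time.

The condition $-e\in D$ is the feasibility of a second LMI, say $R_0'+R'(y')\succeq0$. At least one of the two LMIs is feasible exactly when the system

$$\lambda R_0+R(y)\succeq0,\qquad(1-\lambda)R_0'+R'(y')\succeq0,\qquad0\le\lambda\le1$$

is feasible. By Lemma 2.1(b), this is the required LMI.

For the reverse reduction, let $Q_0,\dots,Q_k\in S^r$ be given. Pad them with zeros to matrices $\hat Q_i\in S^{r+2}$, and consider the finite system

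$$-\hat Q_0\bullet X\ge1,\qquad\pm\hat Q_i\bullet X\ge0\ \ (1\le i\le k),\qquad-X_{r+2,r+2}\ge0,\qquad X\succeq0 .$$

As in Remark 2.1, $(E_{r+1,r+2}+E_{r+2,r+1},0)$ lies in $\operatorname{cl}D\setminus D$. So uniform duality holds exactly when $-e\in D$. This membership says that $y_0Q_0+\sum_{i\ge1}y_iQ_i\succeq0$ for some $y_0\ge1$ and real $y_i$. It is equivalent to the feasibility of the given LMI. $\square$

**Remark 5.1** The construction uses only arithmetic operations on the data, so it also works for real data in the real number model. In that model, semidefinite feasibility is in NP $\cap$ coNP [14]. The same therefore holds for uniform duality of piecewise polynomial systems. This extends Theorem 6 of [12] to infinitely many constraints.

## 6 Two Index Parameters

Example 4.2 shows that no finite formula like (6) exists in general for two parameters. We now show that the decision problem becomes hard. The method of detecting $0$–$1$ points by one concave square is due to Pardalos and Vavasis [11]. We prove the version that we need.

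Take a formula in conjunctive normal form with $N\ge1$ variables and three literals in each clause. Denote the diagonal entries of $X\in S^{2N}$ by $x_1,\dots,x_N,y_1,\dots,y_N$. Put $\beta_i=3^{i-1}$ and $\kappa_i=\sum_{j<i}\beta_j$, so that $\beta_i-2\kappa_i=1$. Define the linear functions

$$w_i=\sum_{j<i}\beta_jx_j,\qquad w=\sum_i\beta_ix_i,\qquad z=\sum_i\beta_i(\beta_ix_i+2y_i).$$

Give each literal the value $x_i$ or $1-x_i$, according to its sign. Let $F_0$ be the set of $X\succeq0$ such that

$$x_i\le1,\qquad y_i\ge w_i-\kappa_i(1-x_i)\qquad(1\le i\le N),$$

and the three values in each clause add up to at least $1$. Write these finitely many inequalities as $g_j\bullet(X,1)\ge0$ for $1\le j\le r$.

**Lemma 6.1** *On $F_0$ we have $z-w^2\ge\sum_ix_i(1-x_i)$. If the formula is satisfiable, then $z-w^2=0$ at some point of $F_0$. Otherwise $z-w^2\ge2/9$ on $F_0$.*

*Proof.* Expanding $w^2$ gives

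$$z-w^2=\sum_i\beta_i\big[\beta_ix_i(1-x_i)-2(x_iw_i-y_i)\big]. \tag{12}$$

On $F_0$, the number $x_iw_i-y_i$ is at most $x_iw_i$ and at most $(1-x_i)(\kappa_i-w_i)$. Averaging these bounds with weights $1-x_i$ and $x_i$ gives

$$x_iw_i-y_i\le\kappa_ix_i(1-x_i).$$

Since $\beta_i-2\kappa_i=1$ and $\beta_i\ge1$, the first assertion follows.

A satisfying assignment $x$, with $y_i=x_iw_i$, defines a diagonal point of $F_0$ at which (12) vanishes.

Suppose that a point of $F_0$ has no $x_i$ in $[1/3,2/3]$. Each clause has a literal of value at least $1/3$, hence greater than $2/3$. Rounding $x$ then satisfies the formula. So, for an unsatisfiable formula, every point of $F_0$ has some $x_i(1-x_i)\ge2/9$. $\square$

**Theorem 6.1** *For $B=[0,1]^2$ and polynomial data given by their full lists of rational coefficients, deciding uniform duality is coNP-hard. This remains true when all matrices $A(t)$ are diagonal and an interior point of $F$ is supplied.*

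*Proof.* Let $W=\sum_i\beta_i$. Define $\gamma(u)\in E$, a quadratic polynomial in $u$, by

$$\gamma(u)\bullet(X,1)=z-2Wuw+W^2u^2-\tfrac19=\psi(X)+(w-Wu)^2,$$

where $\psi=z-w^2-\frac19$. Let $p_1,\dots,p_r$ be the Lagrange interpolation polynomials for the nodes $j/r$, $1\le j\le r$. Consider the system with

$$a(u,\sigma)=\sigma(1-\sigma)\big(\gamma(u)+\sigma e\big)+\sigma^2\sum_jp_j(u)^2g_j,\qquad(u,\sigma)\in[0,1]^2 .$$

Its matrices are diagonal, and its coefficients can be computed in polynomial time. Put $D_0=\operatorname{cone}\{g_1,\dots,g_r\}+\tilde K$. Then $D_0\subseteq D$, because $a(j/r,1)=g_j$. Also, $F$ contains every $X\in F_0$ with $\psi(X)\ge0$.

Let $X^\circ$ be diagonal, with all $x_i=1/2$ and all $y_i=1$. It is positive definite and satisfies all $r$ inequalities strictly. By Lemma 6.1, $\psi(X^\circ)>0$. Thus $X^\circ$ is interior to $F$, and $D_0$ is closed by Remark 4.1. We show that $D$ is closed exactly when the formula is unsatisfiable.

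Suppose that the formula is unsatisfiable. By Lemma 6.1, each $\gamma(u)$ defines an inequality valid on $F_0$. Hence $\gamma(u)\in D_0$ by Lemma 2.1. It follows that $D=D_0$, which is closed.

Suppose that the formula is satisfiable. Choose $X^1\in F_0$ with $\psi(X^1)=-1/9$. Some point $X^*$ of the open segment from $X^\circ$ to $X^1$ has $\psi(X^*)=0$, and this point lies in $F$. Put $u^*=w(X^*)/W\in[0,1]$.

The affine function $X\mapsto\gamma(u^*)\bullet(X,1)$ is positive at $X^\circ$ and zero at $X^*$. It is therefore negative at $X^1$, so $\gamma(u^*)\notin D_0$. On the other hand,

$$\gamma(u^*)=\lim_{\sigma\downarrow0}a(u^*,\sigma)/\sigma\in\operatorname{cl}D .$$

If $\gamma(u^*)$ belonged to $D$, it would be a sum of terms from the generators of $D$, each orthogonal to $(X^*,1)$. For $0<\sigma<1$ we have

$$a(u,\sigma)\bullet(X^*,1)\ge\sigma^2(1-\sigma)>0 .$$

Only $a(u,0)=0$, $a(u,1)\in D_0$ and elements of $\tilde K$ could occur. This would give $\gamma(u^*)\in D_0$, a contradiction. Hence $D$ is not closed.

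By Lemma 2.1, uniform duality holds exactly when the formula is unsatisfiable. Deciding unsatisfiability is coNP-hard. $\square$

**Remark 6.1** At the point $X^\circ$ of this proof, $M=E_0=\{0\}$. So (C1) and (C2) hold, and the hardness lies entirely in (C3). An extension of Theorem 5.1 to two parameters would make semidefinite feasibility coNP-hard.
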